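# On the price of kernel distances in chance constrained programming

Claude

*Autonomous unpublished manuscript*

<u>Abstract:</u>

Under a constraint qualification, the optimal value of a chance constrained program obeys a Lipschitz estimate in a discrepancy of probability measures. We determine how much is lost if the discrepancy is replaced by the distance $\varepsilon$ induced by the best possible bounded kernel. For a regular model with $s\ge2$ random right-hand sides and growth order $\kappa>1$, a kernel designed for the given program loses exactly the factor $\log^r(1/\varepsilon)$, where $r=\min\{\lceil\kappa\rceil-1,s-1\}$. For a convex program with one linear constraint and $s\ge3$ standard normal coefficients, the best order is $\varepsilon^{4/(s+2)}$ up to a logarithmic factor. For kernels that must serve a whole class of programs, we obtain exact summability criteria.

The object of this note is the program

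$$\min\{f(x):\ x\in\mathbb R^m,\ \mu(X^-(x))\ge p_0\},\qquad X^-(x):=\{z\in\mathbb R^s: x\in X(z)\},\tag{1}$$

with continuous $f$, a closed multifunction $X$, a level $p_0\in(0,1)$ and a Borel probability measure $\mu$. For a bounded open set $V$, let $\varphi_V(\nu)$ and $\psi_V(\nu)$ be the optimal value and the solution set over $\operatorname{cl}V$ when $\nu$ takes the place of $\mu$. Römisch and Schultz ([12], Theorem 7 and Corollary 8) give conditions under which, for $\nu$ near $\mu$,

$$|\varphi_V(\mu)-\varphi_V(\nu)|\le L\sup_{B\in\mathcal B_0}|\mu(B)-\nu(B)|.$$

Here $\mathcal B_0$ contains all pre-images $X^-(x)$. Their two examples are the orthants and the convex sets. In their Remark 2 they attribute the success of the approach to the shape of this metric. Later work on adapted metrics [11] and on solution sets [4] retains that shape.

We ask whether a Hilbertian distance could do the same job. By a *kernel distance* we mean

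$$\gamma(\mu,\nu):=\gamma(\nu-\mu),\qquad \gamma(\sigma)^2:=\sum_i\Big(\int e_i\,d\sigma\Big)^2=\iint k\,d\sigma\,d\sigma,$$

where $(e_i)$ is a countable system of Borel functions, $k(z,z'):=\sum_ie_i(z)e_i(z')$, and $K:=\sup_zk(z,z)<\infty$. This is the maximum mean discrepancy of $k$ (see [3]), and every bounded continuous positive semidefinite kernel is covered. Boundedness makes $\gamma$, like the discrepancy, at most a multiple of the total variation distance. Kernel distances between discrete measures are easy to compute, and they have been proposed for chance constraints because their sampling error has a dimension-free order [8].

We study the modulus

$$\Delta_\gamma(\varepsilon):=\sup\{|\varphi_V(\nu)-\varphi_V(\mu)|:\ \gamma(\mu,\nu)\le\varepsilon\}\qquad(\varepsilon\to0).$$

The table shows its best possible order. Each entry holds under the regularity assumptions of the theorem named.

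| | kernel designed for the program | one kernel for all programs |
|---|---|---|
| random right-hand side | $\varepsilon\log^r(1/\varepsilon)$ (Theorem 3) | $\varepsilon\log^{s+o(1)}(1/\varepsilon)$ (Theorem 2) |
| normal coefficients | $\varepsilon^{4/(s+2)+o(1)}$ (Theorem 7) | $\varepsilon^{2/(s+1)+o(1)}$ (Theorem 6) |

The left column is the main point. The Lipschitz estimate of [12] fails for every kernel distance, even if the kernel is chosen with full knowledge of $f$, $p_0$, $\mu$ and the solution.

The closest earlier results concern whole set systems. The Hilbert space factorization norm of the triangular matrix has order $\log n$ (cf. Kwapień and Pełczyński [6]). For boxes in an $s$-dimensional grid it has order $\log^sn$ (Matoušek, Nikolov and Talwar [7]). These facts, and Alexander's bound for half-spaces [1], are the discrete counterparts of the leading exponents in the right column. Dyadic decomposition and Fourier averaging, which we use throughout, are classical in discrepancy theory [2]. Hölder comparisons are known between $L_2$ and Kolmogorov distances [9], and between kernel and Wasserstein distances [13]. A lower bound for a set system, however, says nothing about a prescribed program, whose value depends only on the sets near its solution. Our lower bounds concern a fixed program and a fixed measure $\mu$.

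We now fix some terminology. Let $v(p)$ be the optimal value over $\operatorname{cl}V$ for $\mu$ at level $p$. The program is *calm* if $|v(p)-v(p_0)|=O(|p-p_0|)$. The hypotheses of Theorem 7 or Corollary 8 in [12] imply calmness, by Klatte's theorem [5] with $p$ as the parameter. If $|\nu(X^-(x))-\mu(X^-(x))|\le\delta$ on $\operatorname{cl}V$, then

$$v(p_0-\delta)\le\varphi_V(\nu)\le v(p_0+\delta).\tag{2}$$

A point $x\in\psi_V(\mu)\cap V$ is a *binding solution* if $f$ has a nonzero gradient at $x$. A *gauge* is a nondecreasing function $\omega:[1,\infty)\to[1,\infty)$ with $\omega(2t)=O(\omega(t))$. In particular, gauges grow at most polynomially.

We write $F_\nu$ for the distribution function of $\nu$, put $\mathbf 1:=(1,\dots,1)$, and identify an integrable function $h$ with the signed measure $h\,dz$. Positive constants $c,C$ may change from line to line. They do not depend on $\nu$, $\varepsilon$ or the scale parameters.

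<u>Lemma 1:</u>

(i) Let $(D_i)$ be a countable family of Borel sets with weights $w_i>0$ such that $\sum_iw_i1_{D_i}$ is bounded. Then $e_i:=\sqrt{w_i}\,1_{D_i}$ defines a kernel distance. If $g$ is a sum of terms $\pm1_{D_i}$ over $M$ distinct indices with $w_i\ge w$, then
$$\Big|\int g\,d\sigma\Big|\le(M/w)^{1/2}\gamma(\sigma).$$

(ii) Let $(\sigma_a)$ be a measurable family of finite signed measures, $\pi$ a measure on the parameters, and $\lambda$ a finite measure on $\mathbb R^s$. Suppose that $\int(\int g\,d\sigma_a)^2\pi(da)\le\int g^2d\lambda$ for all bounded Borel $g$. Then every kernel distance satisfies
$$\int\gamma(\sigma_a)^2\,\pi(da)\le K\lambda(\mathbb R^s).$$

<u>Proof:</u>

Part (i) is the Cauchy–Schwarz inequality. For (ii), take $g=e_i$ and sum over $i$. □

Joining finitely many systems $(e_i)$ gives a kernel distance that dominates each of the original ones. Our perturbations for orthants are built from $\chi:=1_{(-1,0]}-1_{(0,1]}$. Its Fourier transform is $O(\min\{|\tau|,|\tau|^{-1}\})$, so

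$$\sup_\tau\sum_{j\in\mathbb Z}|\hat\chi(2^{-j}\tau)|<\infty.\tag{3}$$

We begin with random right-hand sides, that is, with a closed set $X_0$, a matrix $A$ and

$$X(z)=\{x\in X_0:\ Ax\ge z\}.\tag{4}$$

<u>Theorem 2:</u>

Let $\omega$ be a gauge, and consider the estimate

$$\Delta_\gamma(\varepsilon)=O\big(\varepsilon\,\omega(\log(1/\varepsilon))\big).\tag{5}$$

(i) If $\sum_nn^{2s-1}\omega(n)^{-2}<\infty$, there is one bounded continuous kernel for which (5) holds for every calm program (1), (4) with locally Lipschitzian $F_\mu$.

(ii) Suppose the series diverges, and let $\gamma$ be any kernel distance. Let $F_\mu$ be locally Lipschitzian, and let $\mu$ dominate a positive multiple of Lebesgue measure on an open cube $Q$. Then, for almost every $z\in Q$, (5) fails for every program with $A=I$, $X_0=\mathbb R^s$ that has $z$ as a binding solution.

Thus the loss $\log^s(1/\varepsilon)(\log\log(1/\varepsilon))^\beta$ is achievable exactly when $\beta>1/2$.

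<u>Proof:</u>

Let $N$ run through the powers of two. The series converges if and only if $\sum_NN^{2s}\omega(N)^{-2}$ does.

(i) Apply a fixed increasing diffeomorphism $\mathbb R\to(0,1)$ in each coordinate, so that all measures live on $(0,1)^s$. Fix $u\in[0,1]^s$. For each $N$, take all boxes

$$\prod_i\big(u_i+2^{-j_i}(l_i,l_i+1]\big),\qquad j\in\{0,\dots,N\}^s,\ l\in\mathbb Z^s,$$

with weight $N^s\omega(N)^{-2}$. The total weight at a point is bounded, so Lemma 1 gives a kernel distance $\gamma_u$. The average $\gamma^2:=\int\gamma_u^2\,du$ belongs to the bounded continuous kernel

$$k(z,z')=\sum_N\frac{N^s}{\omega(N)^2}\prod_{i=1}^s\sum_{j=0}^N(1-2^j|z_i-z_i'|)_+ .$$

If $\gamma(\mu,\nu)\le\varepsilon$, choose $u$ with $\gamma_u(\mu,\nu)\le\varepsilon$. Let $z\in(0,1)^s$ belong to the grid $u+2^{-N}\mathbb Z^s$. Binary expansion splits $\prod_i(u_i-1,z_i]$ into at most $(N+1)^s$ boxes with index $N$. Hence $|F_\nu(z)-F_\mu(z)|\le C\omega(N)\varepsilon$.

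Since $F_\nu$ is monotone and $F_\mu$ is locally Lipschitzian, on each compact set we get, for large $N$,

$$|F_\nu-F_\mu|\le C\big(\omega(N)\varepsilon+2^{-N}\big).\tag{6}$$

Take the least $N\ge\log_2(1/\varepsilon)$ and apply (2).

(ii) Put

$$h_{N,z}(y):=\prod_{i=1}^s\ \sum_{j=N}^{2N-1}2^j\chi\big(2^j(y_i-z_i)\big).$$

Different $N$ use disjoint ranges of $j$. Plancherel's theorem and (3) therefore give

$$\sum_N\int_Q\Big(\int g\,h_{N,z}\,dy\Big)^2dz\le C\int_{Q+[-1,1]^s}g^2\,dy .$$

By Lemma 1, $\sum_N\gamma(h_{N,z})^2<\infty$ for almost every $z\in Q$. Fix such a $z$. By the divergence assumption,

$$\theta_N:=\max\{1/N,\ \gamma(h_{N,z})\,\omega(N)N^{-s}\}$$

tends to zero along a subsequence, to which we now restrict $N$.

Let $t:=2^{-3Ns}$ and $\nu:=\mu+th_{N,z}$. The perturbation has integral zero and is bounded by $2^{-Ns}$, and its support shrinks to $z$. So $\nu$ is a probability measure for large $N$, and the functions $F_\nu$ have a common Lipschitz constant near $z$.

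Moreover, $F_\nu(z)\ge p_0+tN^s$. A step of length $ctN^s$ in the direction $-\nabla f(z)$ thus remains feasible, and $\varphi_V(\nu)\le\varphi_V(\mu)-ctN^s$.

For $\varepsilon:=t\theta_NN^s/\omega(N)$ we have $\gamma(\mu,\nu)\le\varepsilon$ and $\log(1/\varepsilon)\asymp N$. Consequently

$$\frac{\Delta_\gamma(\varepsilon)}{\varepsilon\,\omega(\log(1/\varepsilon))}\ge\frac c{\theta_N}\to\infty.\qquad\square$$

A kernel designed for one program can place the solution in the exceptional null set of Theorem 2. The next result shows exactly what this gains. The answer changes in steps with the order of growth of $f$ along the boundary of the feasible set.

<u>Theorem 3:</u>

Consider (1), (4) with $s\ge2$, $A=I$, $X_0=\mathbb R^s$. Let $\psi_V(\mu)=\{x_0\}\subset V$, where $x_0\in S:=\{F_\mu=p_0\}$. Assume the following.

(a) The measure $\mu$ and its marginals of all dimensions have bounded densities. Near $x_0$, the density of $\mu$ is bounded away from zero and $F_\mu$ is continuously differentiable.

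(b) The function $f$ is locally Lipschitzian, and $f(x+t\mathbf 1)\ge f(x)+ct$ for $x$ near $x_0$ and small $t\ge0$.

(c) For some $\kappa>1$, we have $f(x)-f(x_0)\asymp|x-x_0|^\kappa$ for $x\in S$ near $x_0$.

Put $r:=\min\{\lceil\kappa\rceil-1,\ s-1\}$. Then every kernel distance satisfies

$$\Delta_\gamma(\varepsilon)\ge c\,\varepsilon\log^r(1/\varepsilon)\quad\text{for all small }\varepsilon,$$

and some kernel distance satisfies $\Delta_\gamma(\varepsilon)=O(\varepsilon\log^r(1/\varepsilon))$.

<u>Proof:</u>

Translate so that $x_0=0$. By (a), $F_\mu$ is Lipschitzian and its partial derivatives are bounded below by a positive constant near $0$. Note that $1\le r<\kappa$ and $r<s$.

*The lower bound.* Put $\eta:=\varepsilon^{1/\kappa}$ and $N:=\lfloor b\log_2(1/\varepsilon)\rfloor$, where $b>0$ satisfies $br<1-r/\kappa$. For $a\in[0,\eta]^r$, the implicit function theorem gives a point $x(a)\in S$ whose first $r$ coordinates are $a$ and with $|x(a)|=O(\eta)$. By (c), $f(x(a))\le f(0)+C\varepsilon$.

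Let $\beta$ be the uniform density on $[-2\rho,-\rho]^{s-r}$, with $\rho>0$ small and fixed. Define

$$h_a(y):=\beta(y_{r+1},\dots,y_s)\prod_{i=1}^r\ \sum_{j=0}^{N-1}\frac{2^j}{\eta}\,\chi\Big(\frac{2^j(y_i-a_i)}\eta\Big).$$

Plancherel's theorem in the first $r$ variables, (3) and Jensen's inequality give

$$\eta^{-r}\int_{[0,\eta]^r}\Big(\int g\,h_a\,dy\Big)^2da\le C\eta^{-r}\int_{[-\eta,2\eta]^r\times\mathbb R^{s-r}}g^2\beta\,dy .$$

The measure on the right has bounded mass. By Lemma 1, some $a$ satisfies $\gamma(h_a)\le C$.

By the choice of $b$, we have $\varepsilon|h_a|\le C\varepsilon(2^N/\eta)^r\to0$. Hence $\nu:=\mu+\varepsilon h_a$ is a probability measure for small $\varepsilon$, and $F_\nu$ has a bounded Lipschitz constant. Furthermore, $F_\nu(x(a))=p_0+\varepsilon N^r$. So $x(a)-c\varepsilon N^r\mathbf 1$ is feasible for $\nu$, and (b) yields

$$\varphi_V(\nu)\le f(0)+C\varepsilon-c\varepsilon N^r .$$

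Since $\gamma(\mu,\nu)\le C\varepsilon$ and $r\ge1$, the lower bound follows on rescaling $\varepsilon$.

*The kernel.* We first define a weighted family $\mathcal I$ of intervals. It contains $\mathbb R$, $(-\infty,0]$, $(-\infty,-1]$ and $(1,\infty)$ with weight $1$. For each $l\ge1$ it also contains, with weight $1/l$, the left-open dyadic intervals of length $2^{-j}$, $l\le j\le(\kappa+1)l$, that lie in the shell

$$(-2^{1-l},-2^{-l}]\cup(2^{-l},2^{1-l}].$$

The endpoints of these dyadic intervals are called *nodes*. The total weight at any point is bounded.

Put $U:=\{F_\mu<p_0\}$, and take the following three families in $\mathbb R^s$.

1. Products of members of $\mathcal I$, and their intersections with $U$, with the product weights.
2. For nonempty $J\subset\{1,\dots,s\}$ and $l\ge1$, the sets $\{y:y_J\in D,\ y_i\le0\ (i\notin J)\}$, where $D$ is a dyadic cube of side $2^{-l}$. Their weight is $l^{-2}$.
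3. The orthants $\{y\le2^{-l}\mathbf 1\}$, $l\ge1$, with weight $l^{-2}$.

Each family has bounded total weight at every point. Let $\gamma$ be obtained by joining them with a kernel from Theorem 2(i). Suppose $\gamma(\mu,\nu)\le\varepsilon$, and put $\sigma:=\nu-\mu$.

*The upper bound.* The third family gives $F_\nu(2^{-l}\mathbf 1)\ge p_0+c2^{-l}-l\varepsilon$. Taking $2^{-l}$ to be a sufficiently large multiple of $\varepsilon\log(1/\varepsilon)$, we obtain

$$\varphi_V(\nu)\le f(0)+C\varepsilon\log(1/\varepsilon).$$

For the opposite direction, let $x\in\operatorname{cl}V$ satisfy $F_\nu(x)\ge p_0$ and $f(x)<f(0)$. By (6), compactness and uniqueness of the solution, $x$ is arbitrarily close to $0$ when $\varepsilon$ is small. As $F_\mu(x)<p_0$, there is a small $t>0$ with $\bar x:=x+t\mathbf 1\in S$. By (b) and (c),

$$c|\bar x|^\kappa+f(0)-f(x)\le f(\bar x)-f(x)\le Ct.\tag{7}$$

It therefore suffices to show that $t=O(\varepsilon\log^r(1/\varepsilon))$. Write $\Lambda:=\log(1/t)$.

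Each interval $[x_i,x_i+t/2]$ contains a subinterval of length $t/8$ on which $|y|\ge t/8$. There $|y|=O(t^{1/\kappa})$ by (7), so the nodes have spacing $O(|y|^{\kappa+1})=o(t)$. We can thus choose a vector $x'$ of nodes with

$$x\le x'\le\bar x-\tfrac t2\mathbf 1,\qquad t/8\le|x_i'|\le Ct^{1/\kappa}.$$

For the orthant $B:=\{y\le x'\}$ this gives, with a constant $c_1>0$,

$$\sigma(B)\ge p_0-F_\mu(x')\ge c_1t.\tag{8}$$

Of the two half-lines determined by $x_i'$, the one not containing $0$ is a disjoint union of $O(\Lambda)$ members of $\mathcal I$, each of weight at least $c/\Lambda$. Indeed, it consists of an unbounded member, whole halves of shells, and a binary expansion within one shell. Hence both

$$d_i:=1_{\{y_i\le x_i'\}}-1_{\{y_i\le0\}}\qquad\text{and}\qquad g_i:=1_{\{y_i>x_i'\}}$$

are signed sums of $O(\Lambda)$ such indicators. Lemma 1 and the first family give, for every $J$,

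$$\Big|\int\prod_{i\in J}d_i\prod_{i\notin J}1_{\{y_i\le0\}}\,d\sigma\Big|+\Big|\int_U\prod_{i\in J}g_i\,d\sigma\Big|\le C\Lambda^{|J|}\varepsilon.\tag{9}$$

Suppose first that $\kappa\le s$. Expand $1_B=\prod_i(1_{\{y_i\le0\}}+d_i)$. The terms with $|J|\le r$ are covered by (9). Every other term has $|J|\ge\kappa$. Up to sign, it is the indicator of a set on which $y_J$ ranges over a box with sides $O(t^{1/\kappa})$ and the other coordinates are nonpositive.

Approximate this box from inside and outside by dyadic cubes of side comparable to $\theta t^{1/\kappa}$, where $\theta>0$ is a small constant. This takes $O(\theta^{-s})$ cubes. By (a), the two resulting sets differ in $\mu$-measure by at most $C\theta t^{|J|/\kappa}\le C\theta t$. The second family therefore bounds the contribution of the term by $C\theta t+C_\theta\Lambda\varepsilon$. For sufficiently small $\theta$ we conclude that

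$$\sigma(B)\le\tfrac12c_1t+C\Lambda^r\varepsilon.\tag{10}$$

Suppose next that $\kappa>s$, so that $r=s-1$. Since $B\subset U$, we may expand $1_B=1_U\prod_i(1-g_i)$. Estimate (9) covers all terms with $|J|\le r$. The remaining term is, up to sign, the indicator of

$$W:=U\cap\{y:y_i>x_i'\text{ for all }i\}.$$

We have $F_\mu(x')\ge p_0-Ct$. Raising any one coordinate of $x'$ by a suitable multiple of $t$ thus brings $F_\mu$ up to $p_0$. By monotonicity, $W$ lies in a cube of side $O(t)$. Cover this cube by boundedly many dyadic cubes of side comparable to $t$. The second family gives $|\sigma(W)|\le Ct^s+C\Lambda\varepsilon$. Since $s\ge2$, (10) holds in this case too.

From (8) and (10) we get $t\le C\varepsilon\log^r(1/t)$, and hence $t=O(\varepsilon\log^r(1/\varepsilon))$. □

<u>Example 4:</u>

Let $\mu$ be standard normal on $\mathbb R^s$, $s\ge2$, and let $\Phi$ be the univariate standard normal distribution function. Choose $x_0\in V$ and put $p_0:=F_\mu(x_0)$.

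Take first $f(x)=\nabla F_\mu(x_0)^Tx$. The function $\log F_\mu=\sum_i\log\Phi(x_i)$ has a negative definite Hessian, so the program is convex and Theorem 3 applies with $\kappa=2$. The best modulus is $\varepsilon\log(1/\varepsilon)$ in every dimension.

With $f(x)=F_\mu(x)+|x-x_0|^\kappa$, $\kappa>1$, all exponents $r=1,\dots,s-1$ occur. All these programs satisfy the hypotheses of Corollary 8 in [12], so their modulus in the Kolmogorov distance is $O(\varepsilon)$.

We turn to convex pre-images, where the loss is a power of $\varepsilon$. It is caused by thin double layers along hyperplanes. For $d\ge2$, fix a smooth function $\zeta$ with compact support in $(-1,1)$ and $\zeta^{(d-1)}(0)=1$. For $(a,b)\in\mathbb R^{d-1}\times\mathbb R$ define

$$h^\eta_{a,b}(w,t):=1_{[0,1]^{d-1}}(w)\ \zeta^{(d)}\Big(\frac{t-b-a^Tw}\eta\Big).$$

These functions are uniformly bounded. Their integral is $0$ over $\mathbb R^d$ and $\eta$ over the half-space $\{t\le b+a^Tw\}$.

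<u>Lemma 5:</u>

For each bounded Borel set $\Omega\subset\mathbb R^d$ there is a constant $C$ such that every kernel distance on $\mathbb R^d$ satisfies

$$\sum_{\eta=2^{-n},\,n\ge1}\eta^{-(d+1)}\int_\Omega\gamma(h^\eta_{a,b})^2\,da\,db\le CK .$$

<u>Proof:</u>

All these layers vanish outside a bounded set $E=[0,1]^{d-1}\times[-R,R]$. For a bounded Borel function $g$ put $G:=g1_E$. The Fourier transform of $b\mapsto\int G\,h^\eta_{a,b}$ has modulus

$$\eta\,|\eta\tau|^d\,|\hat\zeta(\eta\tau)|\,|\hat G(-\tau a,\tau)|.$$

Apply Plancherel's theorem in $b$ and substitute $\xi=-\tau a$. This gives

$$\eta^{-(d+1)}\int_{\mathbb R^d}\Big(\int G\,h^\eta_{a,b}\Big)^2da\,db=C\int|\eta\tau|^{d+1}|\hat\zeta(\eta\tau)|^2\,|\hat G(\xi,\tau)|^2\,d\xi\,d\tau .$$

Since $\hat\zeta$ decays rapidly, the sum of $|\eta\tau|^{d+1}|\hat\zeta(\eta\tau)|^2$ over dyadic $\eta$ is bounded in $\tau$. The left sides therefore sum to at most $C\int_Eg^2$, and Lemma 1 applies. □

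The lower bounds already occur for one linear constraint with normal coefficients, a model of the type introduced in [10]:

$$X(z)=\{x\in\mathbb R^s:\ z^Tx\le1\}.\tag{11}$$

<u>Theorem 6:</u>

Let $s\ge2$, let $\omega$ be a gauge, and consider the estimate

$$\Delta_\gamma(\varepsilon)=O\Big(\big(\varepsilon\,\omega(\log(1/\varepsilon))\big)^{2/(s+1)}\Big).\tag{12}$$

(i) If $\sum_n\omega(n)^{-2}<\infty$, there is one bounded continuous kernel for which (12) holds for every calm program whose pre-images are convex and whose measure has a density bounded by some $Ce^{-c|z|}$.

(ii) Suppose the series diverges. Let $\gamma$ be any kernel distance and $\mu$ a nondegenerate normal distribution. Then, for almost every $x\in\mathbb R^s$, (12) fails for every program (1), (11) that has $x$ as a binding solution.

<u>Proof:</u>

(i) Give the dyadic cubes of side $2^{-j}$, $j\ge0$, the weight $\omega(j+1)^{-2}$, and average over shifts as in Theorem 2. It again suffices to obtain an estimate that is uniform in the shift. Let $\sigma:=\nu-\mu$ have distance at most $\varepsilon$ for a given shift.

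Choose $b>0$ such that the density of $\mu$ is at most $C2^{-2b|l|}$ on the shifted unit cube $Q_l$, $l\in\mathbb Z^s$. Given $n$, subdivide each $Q_l$ with $b|l|\le n$ down to level $n_l:=\lfloor n-b|l|\rfloor$. For a convex Borel set $B$, let $B^-$ be the union of the finest cubes contained in $B$, and $B^+$ the union of those meeting $B$.

By convexity, $O(2^{j(s-1)})$ cubes of level $j$ in $Q_l$ meet both $B$ and its complement. Hence

$$\mu(B^+\setminus B^-)\le C\sum_l2^{-n_l-2b|l|}\le C2^{-n}.$$

Merge the cubes of $B^\pm$ into maximal dyadic cubes within each $Q_l$. The parent of a maximal cube other than $Q_l$ meets both $B$ and its complement. So there are $O(\sum_l2^{n_l(s-1)})=O(2^{n(s-1)})$ maximal cubes, and Lemma 1 gives

$$|\sigma(B^\pm)|\le C\,2^{n(s-1)/2}\omega(n)\,\varepsilon .$$

The union $E$ of the omitted unit cubes has $\mu(E)\le C2^{-n}$. The last estimate, applied with $B=\mathbb R^s$, also bounds $|\sigma(E)|$. Altogether,

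$$|\sigma(B)|\le C\big(2^{-n}+2^{n(s-1)/2}\omega(n)\varepsilon\big).$$

Choose $n$ with $2^{-n(s+1)/2}\asymp\varepsilon\,\omega(\log(1/\varepsilon))$ and apply (2).

(ii) For $x=(x',x_s)$ with $x_s\ne0$, the boundary of $X^-(x)$ is the hyperplane $z_s=b+a^Tz'$, where $(a,b)=(-x'/x_s,1/x_s)$. This change of parameters is a diffeomorphism. By Lemma 5 with $d=s$, for almost every $x$,

$$\sum_{\eta=2^{-n}}\eta^{-(s+1)}\gamma(h^\eta_{a,b})^2<\infty .$$

By the divergence assumption, along a subsequence we have

$$\gamma(h^\eta_{a,b})\le\varepsilon:=\theta_n\,\eta^{(s+1)/2}/\omega(n),\qquad 1/n\le\theta_n\to0.$$

For a small fixed $c\le1$ and the appropriate sign, $\nu:=\mu\pm c\,h^\eta_{a,b}$ is a probability measure with $\nu(X^-(x))\ge p_0+c\eta$. The perturbations have uniformly bounded densities and supports. Hence the constraint functions have a common Lipschitz constant near $x$.

A descent step as in Theorem 2 now gives $\Delta_\gamma(\varepsilon)\ge c\eta$. But $\log(1/\varepsilon)\asymp n$, so the right side of (12) is $o(\eta)$. □

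Knowledge of the program improves the exponent, but it still tends to zero with the dimension.

<u>Theorem 7:</u>

Consider (1), (11) with $s\ge3$, standard normal $\mu$, $p_0\in(\frac12,1)$ and $f(x)=-x_s$. Put $q:=\Phi^{-1}(p_0)$, and let $V$ contain the solution $(0,\dots,0,1/q)$. Then every kernel distance satisfies

$$\Delta_\gamma(\varepsilon)\ge c\,\varepsilon^{4/(s+2)}\quad\text{for all small }\varepsilon,$$

and some kernel distance satisfies $\Delta_\gamma(\varepsilon)=O\big((\varepsilon\log^2(1/\varepsilon))^{4/(s+2)}\big)$.

<u>Proof:</u>

The feasible set is the ball of radius $1/q$, so $\varphi_V(\mu)=-1/q$. Write $z=(z',z_s)$ and

$$H(y,\delta):=\{z:\ z_s\le q-\delta+y^Tz'\}=X^-\Big(\frac{(-y,1)}{q-\delta}\Big).$$

This half-space has measure $\Phi\big((q-\delta)/\sqrt{1+|y|^2}\big)$. For bounded $y$ and $0\le\delta\le q/2$ it follows that

$$p_0-\mu(H(y,\delta))\asymp\delta+|y|^2.\tag{13}$$

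*The lower bound.* Let $\eta$ be small and dyadic, and put $\delta:=\theta^2\eta^2$, with $\theta\in(0,1]$ to be fixed below. For $u\in[1,2]$ and $(w,t)\in\mathbb R^{s-2}\times\mathbb R$ define

$$\Theta(u,w,t):=(u,\ uw,\ q-\delta+\theta\eta ut).$$

By Jensen's inequality, the functions $\int_1^2e_i(\Theta(u,\cdot,\cdot))\,du$ define a kernel distance $\tilde\gamma$ on $\mathbb R^{s-1}$ with bound at most $K$. Lemma 5 with $d=s-1$ provides $(a,b)\in[0,1]^{s-1}$ with $\tilde\gamma(h^\eta_{a,b})\le C\eta^{s/2}$.

Let $\sigma$ be the image under $\Theta$ of $c_0\theta\eta\,h^\eta_{a,b}(w,t)\,du\,dw\,dt$. Then

$$\gamma(\sigma)=c_0\theta\eta\,\tilde\gamma(h^\eta_{a,b})\le C\eta^{(s+2)/2}.$$

The map $\Theta$ is injective with Jacobian $\theta\eta u^{s-1}$. So the density of $\sigma$ is $O(c_0)$, and its support lies in a fixed bounded set. For a small $c_0$ independent of $\theta$ and $\eta$, $\nu:=\mu+\sigma$ is therefore a probability measure.

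Put $y:=\theta\eta\,(b,a)$. Then $\Theta(u,w,t)\in H(y,\delta)$ if and only if $t\le b+a^Tw$. By (13),

$$\nu(H(y,\delta))\ge p_0-C\theta^2\eta^2+c_0\theta\eta^2,$$

with $C$ independent of $\theta$. Fix $\theta$ so small that the right side is at least $p_0$. The point $(-y,1)/(q-\delta)$ is then feasible for $\nu$, and it lies in $V$ for small $\eta$. Hence $\Delta_\gamma(C\eta^{(s+2)/2})\ge c\eta^2$. The lower bound follows because $\Delta_\gamma$ is monotone.

*The upper bound.* Let $n$ be large and $\delta:=4^{-n}$. There is an integer $R$ with the following property: if $x\in\operatorname{cl}V$ and $f(x)\le-1/(q-\delta)$, then $X^-(x)\subset H(y,\delta)$ for some $y$ with $|y|_1\le R$. Indeed, take $y=-x'/x_s$.

For $0\le l\le n$ and $z'\ne0$ introduce

$$w:=z'/|z'|_\infty,\qquad t:=2^l(z_s-q+\delta)/|z'|_\infty .$$

Split the boundary of $[-1,1]^{s-1}$ into its facets, made disjoint. Partition the product of each facet with $(-R,R]$ into nested dyadic cells of sides $2^{-j}$, $0\le j\le l+j_0$, where $j_0$ is a constant to be chosen.

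Take the pre-images of these cells, together with the sets $\{z'\ne0,\ t\le-R\}$, $\{z'=0\}$ and $\{z_s\le q+\delta\}$. Give all of them the weight $n^{-4}$. A point lies in $O(n^2)$ sets with index $n$. By Lemma 1, the sets for all $n$ and $l$ together define a kernel distance $\gamma$. Let $\gamma(\mu,\nu)\le\varepsilon$.

Given $|y|_1\le R$, take the largest $l\le n$ with $|y|_1\le R2^{-l}$. By (13), $\mu(H(y,\delta))\le p_0-c4^{-l}$. Off $\{z'=0\}$, this half-space is given by $t\le2^ly^Tw$. Cover it by $\{z'=0\}$, by $\{z'\ne0,\ t\le-R\}$ and by the finest cells that meet it.

The graph $t=2^ly^Tw$ meets $O(2^{j(s-2)})$ cells of level $j$. After merging into maximal cells, the cover therefore has $O(2^{(l+j_0)(s-2)})$ disjoint members. Apart from a null set, its excess over $H(y,\delta)$ lies in

$$\{0<z_s-q+\delta-y^Tz'\le(R+1)2^{-j_0}4^{-l}|z'|_\infty\},$$

which has $\mu$-measure $O(2^{-j_0}4^{-l})$. For a sufficiently large fixed $j_0$, Lemma 1 gives

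$$\nu(H(y,\delta))\le p_0-c4^{-l}+Cn^22^{l(s-2)/2}\varepsilon .$$

Choose the largest $n$ with $\varepsilon n^22^{n(s+2)/2}\le c_2$, where $c_2$ is a small constant. Then $\nu(H(y,\delta))<p_0$ whenever $|y|_1\le R$. Also $\nu(\{z_s\le q+\delta\})\ge p_0+c\delta-n^2\varepsilon\ge p_0$. Hence

$$-\frac1{q-\delta}\le\varphi_V(\nu)\le-\frac1{q+\delta},$$

and $\delta=4^{-n}=O\big((\varepsilon\log^2(1/\varepsilon))^{4/(s+2)}\big)$. □

<u>Remark 8:</u>

The empirical measure $\mu_n$ of $n$ independent observations satisfies $\mathbb E\,\gamma(\mu,\mu_n)^2\le K/n$. This suggests confidence balls with radius of order $n^{-1/2}$. If $\gamma(\mu,\mu_n)\le\varepsilon$, the ball of radius $2\varepsilon$ around $\mu_n$ contains the ball of radius $\varepsilon$ around $\mu$. For $\varepsilon\asymp n^{-1/2}$ and the program of Theorem 7, the optimal values over this ball thus spread over at least $c\,n^{-2/(s+2)}$, for any fixed bounded kernel. The program is calm, so a ball of the same radius in the half-space discrepancy gives a spread of $O(n^{-1/2})$.

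The order in Theorem 3 and the criteria in Theorems 2 and 6 are exact. Theorem 7 determines the exponent, but leaves open whether its logarithmic factor is needed.

<u>References:</u>

[1] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica 10 (1990), 115–136.

[2] J. Beck and W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, Cambridge, 1987.

[3] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf and A. Smola, A kernel two-sample test, J. Mach. Learn. Res. 13 (2012), 723–773.

[4] R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Programming 100 (2004), 589–611.

[5] D. Klatte, A note on quantitative stability results in nonlinear optimization, in: Proceedings of the 19. Jahrestagung "Mathematische Optimierung" (Ed. K. Lommatzsch), Humboldt-Universität Berlin, 1987.

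[6] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970), 43–68.

[7] J. Matoušek, A. Nikolov and K. Talwar, Factorization norms and hereditary discrepancy, Int. Math. Res. Not. (2020), 751–780.

[8] Y. Nemmour, H. Kremer, B. Schölkopf and J.-J. Zhu, Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee, arXiv:2204.11564, 2022.

[9] H. Niederreiter, R.F. Tichy and G. Turnwald, An inequality for differences of distribution functions, Arch. Math. 54 (1990), 166–172.

[10] C. van de Panne and W. Popp, Minimum cost cattle feed under probabilistic protein constraints, Management Sci. 9 (1963), 405–430.

[11] S.T. Rachev and W. Römisch, Quantitative stability in stochastic programming: The method of probability metrics, Math. Oper. Res. 27 (2002), 792–818.

[12] W. Römisch and R. Schultz, On distribution sensitivity in chance constrained programming, in: Advances in Mathematical Optimization (Eds. J. Guddat et al.), Akademie-Verlag, Berlin, 1988.

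[13] T. Vayer and R. Gribonval, Controlling Wasserstein distances by kernel norms with application to compressive statistical learning, J. Mach. Learn. Res. 24 (2023).
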